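# Near-Optimal Continuous Semantic Caching without Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache answers a query to a large language model (LLM) with the stored response to a similar query. Atalar et al. bound the regret of learning such a cache in a continuous query space. Their theorem needs a clustering assumption, pays for a covering number that can be exponential in the embedding dimension, and has a cost term of order $\gamma_T\sqrt T$, where $\gamma_T$ is the kernel information gain. We remove the assumption and the covering number, and reduce the dependence on $\gamma_T$ to a square root. Their regret contains an *availability* term that no algorithm can avoid. Beyond this term, we achieve regret $\tilde O(\sqrt{T(k+D_T)})$ for every arrival distribution and every bounded mismatch function. Here $k$ is the cache size and $D_T=\inf_{\lambda\ge1}\{\lambda+\gamma_T(\lambda)\}\le\sqrt{2T}$. The bound includes switching costs and routing mistakes, and it extends to approximate cache oracles. A lower bound matches it within a factor $O(\ln^2T)$ for every kernel whose function class contains the constants.

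## 1 Introduction

Reusing LLM responses saves inference cost, but a cache can hold only $k$ of them. The operator must learn which queries are frequent and which are expensive, and it sees the cost of a query only by paying for it. Refilling the cache also takes LLM calls.

Atalar et al. [1] study this problem over a continuous embedding space. They discretize the space with an $\epsilon$-net and estimate costs by kernel ridge regression (KRR). Their main result, Theorem 5.1, bounds the regret by

$$O\Big(\beta_T\sqrt{T\gamma_T}+\sqrt{m_{\rm eff}T\log T}+(1+2\alpha)L_g\sqrt T+k\,m_{\max}\log\log T\Big).\tag{1}$$

Here $\beta_T$ is a confidence multiplier of order $\sqrt{\gamma_T}$, $\alpha$ is an approximation ratio, and $L_g$ is a Lipschitz constant. The covering number $m_{\max}$ can be exponential in the dimension. The theorem requires their Assumption 2, under which a bounded number $m_{\rm eff}$ of centers approximate the queries to within $O(1/\sqrt t)$ at time $t$.

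We ask which of these dependencies belong to the problem itself. We show that **the worst-case cost of learning is determined, up to logarithms, by the cache size and the kernel**.

### 1.1 Related Work

**Semantic Caching.** Liu et al. [2] obtain regret $\tilde O(\sqrt{mT})$ for $m$ known queries, and [1] extends their framework to continuous spaces. A later paper [3] treats multi-turn conversations and learns the mismatch cost. It charges for the routing decisions actually taken and uses a determinant test for switching, as we do. It still builds a net, and obtains square-root regret under conditions such as recurring states. We keep the single-turn model of [1].

**Bandits with Regression.** One of our two exploration bonuses counts the past rules that *would have* sent a query to the LLM. This idea is due to Xu and Zeevi [4], and the use of online regression follows Foster and Rakhlin [5]. In those settings the best action is computed separately for each context. A cache couples all queries through an unknown distribution, and changing it is costly. Our second bonus and our switching test come from linear and kernel bandits [6, 7]. Ma and Scarlett [8] prove a general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits; our rate for caching can be polynomially smaller.

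**Generalization and Lower Bounds.** We use sample compression [9] and the description-length approach to reusing a holdout set [10]. Our lower bound uses the moment-matching priors of [11, 12].

### 1.2 Our Contributions

**(1) An Unavoidable Term** (Section 3): We isolate the part of the regret caused by useful queries that have not yet arrived. It can be linear in $T$ in general, and it is $O(\sqrt T)$ under Assumption 2 of [1].

**(2) Algorithm Design** (Section 4.2): `CF-LCB-SC` uses no net. It combines two optimistic cost estimates. One gives the improved rate, and the other permits rare switching.

**(3) Theoretical Guarantees** (Section 4.3): Theorem 4.1 improves (1), and Theorem 4.5 shows that the new rate is minimax optimal up to logarithms.

## 2 System Model

### 2.1 LLM Serving System

**Queries.** Queries $x_1,\dots,x_T$ are i.i.d. from an unknown distribution $P$ on a standard Borel space $\mathcal X$. We write $Pg=\int g\,dP$ and $\mathcal N_t=\{x_1,\dots,x_t\}$. For convenience, $T$ is even and $1\le k\le T$.

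**Serving Costs.** Sending $x_t$ to the LLM reveals $C_t=c(x_t)+\xi_t$. The unknown function $c:\mathcal X\to[0,1]$ lies in a separable reproducing kernel Hilbert space $\mathcal H$, with $\|c\|\le B$ and measurable kernel satisfying $\kappa(x,x)\le1$. The pairs $(x_t,\xi_t)$ are independent across rounds. Given $x_t$, the noise $\xi_t$ is centered and $R$-sub-Gaussian. The model of [1] also allows history-dependent noise, which Remark 1 in the appendix covers at the price of a factor $O(\sqrt{\ln T})$.

With the supremum taken over Gram matrices $K$ of $T$ points, define

$$\gamma_T(\lambda)=\sup_K\tfrac12\ln\det(I+K/\lambda),\qquad D_T=\inf_{\lambda\ge1}\{\lambda+\gamma_T(\lambda)\}.$$

We write $\gamma_T=\gamma_T(1)$. Since $\gamma_T(\lambda)\le T/(2\lambda)$, we have $D_T\le\min\{1+\gamma_T,\sqrt{2T}\}$.

**Mismatch Costs.** Answering $x$ with the response to $u$ costs $\psi(x,u)\in[0,1]$, where $\psi$ is any known measurable function. The model of [1] is the case $\psi=\phi\circ d$ for a metric $d$. Put $\psi_{\mathcal M}(x)=\min_{u\in\mathcal M}\psi(x,u)$ and $\psi_\emptyset\equiv1$.

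### 2.2 Semantic Caching

The loss of a cache under optimal routing is

$$\mathcal L(\mathcal M)=Pg_{\mathcal M},\qquad g_{\mathcal M}=\min\{c,\psi_{\mathcal M}\}.$$

As in [1], only observed queries can be cached. The best loss available after $t$ rounds is

$$\mathrm{OPT}_t=\min\{\mathcal L(\mathcal M):\mathcal M\subseteq\mathcal N_t,\ |\mathcal M|\le k\},$$

which is non-increasing in $t$.

## 3 Continuous Semantic Caching with Known Parameters

**Cache Oracles.** An *$\alpha$-oracle* receives a finite candidate set, an empirical distribution $\hat P$ and costs $\tilde c$. It returns at most $k$ candidates that minimize $\hat P\min\{\tilde c,\psi_{\mathcal M}\}$ within a factor $\alpha\ge1$.

Exhaustive search gives $\alpha=1$. Reverse Greedy [1, 2] may be used, with $\alpha$ any bound on its ratio over the inputs it receives. If $\phi$ is concave and non-decreasing with $\phi(0)=0$, as is the clipped linear function of [1], the problem is metric prize-collecting $k$-median. Local search then gives any fixed $\alpha>3$ in polynomial time [13]. Remark 2 gives a polynomial-time guarantee for arbitrary $\psi$.

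**Availability.** The benchmark of [1] is $\mathrm{OPT}_T$. Even an operator who knows $P$ and $c$ and switches for free loses

$$A_T=\sum_{t=1}^T\mathbb E[\mathrm{OPT}_{t-1}-\mathrm{OPT}_T]$$

against this benchmark.

**Lemma 3.1 (Availability).** *Let $\psi=\phi\circ d$, where $\phi$ is $L$-Lipschitz.*

*(i) Suppose every item of a cache attaining $\mathrm{OPT}_T$ is within $O(1/\sqrt t)$ of $\mathcal N_t$, as under Assumption 2 of [1]. Then $A_T=O(1+L\sqrt T)$.*

*(ii) Suppose all balls of radius $r\le r_0$ have mass at least $c_0r^p$, the standing condition of [1]. Then $A_T=O(\sum_{t\le T}t^{-1/p})$, with a constant depending on $L,c_0,r_0,p$. This remains true if $\mathrm{OPT}_T$ is replaced by the infimum over all caches in $\mathcal X$.*

*(iii) For every $T$ there is an instance on the real line with $k=L=1$ and $A_T\ge T/96$.*

## 4 Online Adaptive Learning for Continuous Semantic Caching

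### 4.1 Online Learning Setup

Before round $t$, the learner chooses $\mathcal M_t\subseteq\mathcal N_{t-1}$ with $|\mathcal M_t|\le k$. It then sees $x_t$ and either calls the LLM ($Z_t=1$) or uses the cache ($Z_t=0$). Its switching cost is $W=\sum_t\sum_{u\in\mathcal M_t\setminus\mathcal M_{t-1}}c(u)$, where $\mathcal M_0=\emptyset$.

**Learning Objective.** The regret of [1] is

$$\mathrm{Reg}(T)=\mathbb E\Big[W+\sum_{t=1}^T\big(\mathcal L(\mathcal M_t)-\alpha\,\mathrm{OPT}_T\big)\Big].$$

In [1] the cache may also depend on $x_t$. Delaying such caches by one round adds at most $1$ to this regret.

Because $\mathcal L$ presumes optimal routing, $\mathrm{Reg}$ does not charge for exploratory LLM calls. We therefore also bound the cost actually paid, measured against the best cache available in each round:

$$\mathrm{Reg}^+(T)=\mathbb E\Big[W+\sum_{t=1}^T\big(Z_tc(x_t)+(1-Z_t)\psi_{\mathcal M_t}(x_t)-\alpha\,\mathrm{OPT}_{t-1}\big)\Big].$$

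Every routing decision costs at least $g_{\mathcal M_t}(x_t)$, so

$$\mathrm{Reg}(T)\le\mathrm{Reg}^+(T)+\alpha A_T.\tag{2}$$

### 4.2 Algorithm Design of `CF-LCB-SC`

We group the rounds into $n=T/2$ pairs. The query $z_i=x_{2i-1}$ is used to learn costs, and $v_i=x_{2i}$ is used to estimate arrivals. Let $P_i$ be the empirical distribution of $v_1,\dots,v_i$. Both queries of pair $i$ are routed by one rule $\pi_i:\mathcal X\to\{0,1\}$, where $1$ means an LLM call.

**KRR Estimates.** Write $\kappa_x=\kappa(x,\cdot)$. Let $\hat c_i$ be the KRR estimate with ridge $\lambda$ on the data $\{(z_s,C_{2s-1}):s\le i,\ \pi_s(z_s)=1\}$, and let $K_i$ be the Gram matrix of these data. In particular, $\hat c_0=0$. Define

$$V_i=\lambda I+\sum_{s\le i}\pi_s(z_s)\,\kappa_{z_s}\otimes\kappa_{z_s},\qquad \sigma_i^2(x)=\langle\kappa_x,V_i^{-1}\kappa_x\rangle,$$

$$\beta_i^2=2\lambda B^2+2R^2\ln\det(I+K_i/\lambda)+4R^2\ln T.$$

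We take $\lambda\ge1$, so $\sigma_i\le1$.

**Counterfactual Estimates.** Past rules can be evaluated at any query. We count those that would have sent $x$ to the LLM and average the predictions they would have tested:

$$N_i(x)=\sum_{s\le i}\pi_s(x),\qquad \bar c_i(x)=\frac1{N_i(x)}\sum_{s\le i}\pi_s(x)\,\hat c_{s-1}(x).$$

**Algorithm 1** `CF-LCB-SC`: Counterfactual Lower Confidence Bounds for Semantic Caching

1. **Input:** $T,k,\lambda,B,R$, an $\alpha$-oracle, and a mode, *eager* or *lazy*.
2. Set $\Lambda=k\ln(eT/k)$, $\ell=\lceil\sqrt{T\Lambda}\rceil$ and $h=\sqrt{T/\ln T}$.
3. **Initialize:** $\tau\leftarrow0$, $\mathcal M\leftarrow\emptyset$, $\underline c\leftarrow0$.
4. **For** $i=1,\dots,n$:
   - Serve $z_i$ and $v_i$ using $\pi_i(x)=\mathbf 1\{\underline c(x)\le\psi_{\mathcal M}(x)\}$. Discard any cost observed at $v_i$.
   - If $i<n$ and $i-\tau\ge\ell$, *update* provided that the mode is eager, or $i\ge2\tau$, or $\sum_{s=\tau+1}^i\pi_s(z_s)\sigma_\tau^2(z_s)\ge1$.
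   - To update, set $\tau\leftarrow i$ and
   $$\underline c\leftarrow\operatorname{clip}_{[0,1]}\max\Big\{\bar c_\tau-\frac{h\beta_\tau}{N_\tau},\ \hat c_\tau-\beta_\tau\sigma_\tau\Big\},\qquad \mathcal M\leftarrow\mathtt{Oracle}(\mathcal N_{2\tau},P_\tau,\underline c).$$

The updates divide the pairs into *stages*. The first $\ell$ pairs always go to the LLM, so $N_\tau\ge\ell$ at every update. Evaluating $\underline c(x)$ takes one pass through the stored stages. The running time is therefore polynomial apart from the oracle.

### 4.3 Theoretical Results for `CF-LCB-SC`

**Theorem 4.1 (Regret of `CF-LCB-SC`).** *For any $P$, $\psi$ and $\lambda\ge1$, let*

$$U=\underbrace{30\,\bar\beta\sqrt{T\ln T}}_{\text{Cost}}+\underbrace{45\sqrt{kT\ln(eT/k)}}_{\text{Arrival and switching}},\qquad \bar\beta=\mathbb E\beta_n\le\sqrt{2\lambda B^2+4R^2(\gamma_T(\lambda)+\ln T)}.$$

*(a) In eager mode, $\mathrm{Reg}^+(T)\le\alpha U$ and $\mathrm{Reg}(T)\le\alpha(U+A_T)$.*

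*(b) In lazy mode, $\mathrm{Reg}^+(T)\le\alpha(U+A_T)$ and $\mathrm{Reg}(T)\le\alpha(U+2A_T)$. The cache changes at most $3\gamma_T(\lambda)+\log_2T$ times.*

*For fixed $B,R$ and a suitable $\lambda$, we have $U=O\big(\sqrt{T\ln T\,(k+D_T+\ln T)}\big)$.*

**Comparison to the Previous Bound.** Take $\lambda=1$, so that $\bar\beta$ is at most a constant times the multiplier $\beta_T$ in (1). Under Assumption 2 of [1] and for constant $\alpha$, Lemma 3.1 gives

$$\mathrm{Reg}(T)=O\big(\beta_T\sqrt{T\ln T}+\sqrt{kT\ln T}+L_g\sqrt T\big).$$

The factor $\sqrt{\gamma_T}$ in (1) becomes $\sqrt{\ln T}$, and $\gamma_T\ge\frac12\ln(1+T)$ for every unit-variance kernel. The number $m_{\rm eff}$ becomes $k$, which is smaller unless the whole net fits in the cache. The term in $m_{\max}$ disappears.

Tuning $\lambda$ improves the cost term further. Ignoring logarithms, the two cost terms compare as follows.

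| Kernel | Bound (1) | Theorem 4.1 |
|---|---|---|
| General | $\gamma_T\sqrt T$ | $\sqrt{TD_T}$ |
| $\gamma_T(\lambda)\approx(T/\lambda)^a$ | $T^{1/2+a}$ | $T^{1/2+a/(2+2a)}$ |
| Worst case, any dimension | vacuous | $T^{3/4}$ |

The proof rests on three lemmas. Let $\mathcal M^i$, $\underline c^i$ and $\tau(i)$ be the values of $\mathcal M$, $\underline c$ and $\tau$ while pair $i$ is served. Define the error of this policy by

$$\omega_i=\omega_i^++\omega_i^-\in[0,1],\qquad \omega_i^+=(\underline c^i-c)_+,\qquad\omega_i^-=\pi_i\,(c-\underline c^i)_+.$$

**Lemma 4.2 (Prediction error).** *The function $Q=\sum_{s=1}^n\pi_s(\hat c_{s-1}-c)^2/\beta_{s-1}$ satisfies $\mathbb E[PQ]\le3\bar\beta$.*

**Lemma 4.3 (Cost estimation).** *$\mathbb E\sum_{i>\ell}P\omega_i\le5\bar\beta\sqrt{T\ln T}+1$.*

The estimate $\underline c$ may exceed $c$ at some points, since Lemma 4.3 controls only the average excess. This relaxation saves the factor $\sqrt{\gamma_T}$. It also creates a difficulty: $\underline c$ depends on all earlier caches, and hence on the sample used to choose the next one.

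**Lemma 4.4 (Reuse of arrivals).** *With probability at least $1-1/T$, the following hold for every $i>\ell$, with $\tau=\tau(i)$, and every $\mathcal M\subseteq\mathcal N_T$ with $|\mathcal M|\le k$:*

$$|P_\tau g_{\mathcal M}-\mathcal L(\mathcal M)|\le3\sqrt{\Lambda/\tau},\qquad P_\tau\omega_i\le2P\omega_i+5\Lambda/\ell.$$

The first inequality involves a single cache and is additive. The second involves the whole history of caches, but it needs accuracy only within a factor of two.

Finally, we give a matching lower bound.

**Theorem 4.5 (Lower bound for every kernel).** *Suppose the constant function $1$ has norm at most $B$ in $\mathcal H$, $|\mathcal X|\ge2k$, and the noise is $N(0,R^2)$ with $R>0$. Let $\alpha=1$ and $T\ge\max\{32k,T_0\}$, where $T_0$ is a universal constant. For every algorithm, even one that observes every $C_t$, there are a metric $\psi$, a finitely supported $P$ and a cost $c$ with $\|c\|\le B$ such that*

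$$\mathrm{Reg}^+(T)\ge\mathrm{Reg}(T)-A_T\ge a_R\Big(\sqrt{kT}+\frac{\sqrt{TD_T}}{\ln^{3/2}T}\Big),$$

*where $a_R>0$ depends only on $R$.*

For fixed $B$ and $R$, the minimax values of $\mathrm{Reg}^+$ and $\mathrm{Reg}-A_T$ are therefore both $\tilde\Theta(\sqrt{T(k+D_T)})$.

The hypothesis holds for the RBF kernel with length $\ell_k$ on the unit sphere, in every dimension, once $B\ge e^{1/\ell_k^2}$. Indeed, the average of $\kappa_u$ over the sphere is a constant $a\ge e^{-2/\ell_k^2}$ of norm $\sqrt a$.

## 5 Conclusion

Continuous semantic caching can be learned at a nearly optimal rate without covering the query space. A factor $O(\ln^2T)$ separates our bounds. The lower bound chooses the mismatch metric, so a particular geometry may allow faster learning. We do not know whether the regret of the eager mode and the switching bound of the lazy mode can be achieved together.

## A Appendix

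### A.1 Proofs for `CF-LCB-SC`

**Proof of Lemma 3.1.** Replacing a cached item $u$ by its nearest point in $\mathcal N_t$ raises $\psi(x,u)$ by at most $\min\{1,Ld(u,\mathcal N_t)\}$. Summing over $t$ gives (i).

For (ii), we have $\Pr(d(u,\mathcal N_t)>r)\le e^{-c_0tr^p}$ for $r\le r_0$. Hence $\mathbb E\min\{1,Ld(u,\mathcal N_t)\}=O(t^{-1/p})$ uniformly in $u$. Fix a deterministic cache $\mathcal M$ and apply this, for each $x$, to its best item in $\mathcal M$. We get $\mathbb E\,\mathrm{OPT}_t\le\mathcal L(\mathcal M)+O(t^{-1/p})$. Take the infimum over $\mathcal M$ and sum over $t$.

For (iii), let $c\equiv1/2$ and $\phi(r)=\min\{1,(r-1)_+\}$. Put mass $1/T$ at $0$ and split the rest equally between $\pm1$. The cache $\{0\}$ has loss $0$, and every other feasible cache has loss at least $1/8$. The point $0$ first arrives in the second half of the horizon with probability at least $\frac12(1-e^{-1/2})\ge\frac16$. So $A_T\ge\frac T2\cdot\frac18\cdot\frac16$. □

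**Proof of Lemma 4.2.** Let

$$J_s(f)=\lambda\|f\|^2+\sum_{j\le s}\pi_j(z_j)\big(C_{2j-1}-f(z_j)\big)^2,\qquad \Phi_s=J_s(c)-\min_fJ_s(f)\ge0.$$

Fix $s$, and write $Z=\pi_s(z_s)$, $b=(\hat c_{s-1}-c)(z_s)$, $\sigma=\sigma_{s-1}(z_s)$ and $\xi=\xi_{2s-1}$. We have $J_{s-1}(f)=\min J_{s-1}+\|f-\hat c_{s-1}\|^2_{V_{s-1}}$. Minimizing after adding one square gives the classical ridge identity

$$\Phi_s-\Phi_{s-1}=Z\Big(\xi^2-\frac{(\xi-b)^2}{1+\sigma^2}\Big).$$

Let $\mathbb E_s$ denote expectation given the first $s-1$ pairs and $z_s$. Then

$$\mathbb E_s[\Phi_s-\Phi_{s-1}]\le Z\,\frac{R^2\sigma^2-b^2}{1+\sigma^2}.$$

Now use $\sigma\le1$, $\sigma^2/(1+\sigma^2)\le\ln(1+\sigma^2)$ and $\beta_s^2-\beta_{s-1}^2=2R^2Z\ln(1+\sigma^2)$. They give

$$Zb^2\le2\,\mathbb E_s[\Phi_{s-1}-\Phi_s]+\beta_s^2-\beta_{s-1}^2.$$

Divide by $\beta_{s-1}$, take expectations and sum. Since $\Phi_s\ge0$ and $\beta_s$ is non-decreasing, summation by parts gives

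$$2\sum_s\frac{\Phi_{s-1}-\Phi_s}{\beta_{s-1}}\le\frac{2\Phi_0}{\beta_0}\le\beta_0.$$

Since $\beta_s\le2\beta_{s-1}$, the remaining terms sum to at most $3(\beta_n-\beta_0)$. Finally, $z_s$ is independent of the first $s-1$ pairs, so the summed left side has expectation $\mathbb E[PQ]$. □

**Proof of Lemma 4.3.** We use the following bound [7, Theorem 3.11]; see also [14]. For adaptively chosen inputs and conditionally $R$-sub-Gaussian noise, with probability at least $1-\delta$, all $s$ satisfy

$$\|\hat c_s-c\|_{V_s}\le\sqrt\lambda B+R\sqrt{\ln\det(I+K_s/\lambda)+2\ln(1/\delta)}.$$

With $\delta=1/T$, the event $\mathcal E_{\rm cost}$ that $|\hat c_s-c|\le\beta_s\sigma_s$ on $\mathcal X$ for all $s$ has probability at least $1-1/T$. Its complement contributes at most $1$ to the expectation.

*Step 1: A pointwise bound.* Let $i>\ell$ and $\tau=\tau(i)$. Jensen's inequality gives $N_\tau(\bar c_\tau-c)^2\le\beta_\tau Q$. By the AM–GM inequality,

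$$|\bar c_\tau-c|\le\frac{h\beta_\tau}{N_\tau}+\frac Q{4h}.$$

Clipping to $[0,1]$ increases neither one-sided error. On $\mathcal E_{\rm cost}$ we therefore have $\omega_i^+\le Q/(4h)$ and

$$(c-\underline c^i)_+\le\min\Big\{\frac{2h\beta_\tau}{N_\tau}+\frac Q{4h},\ 2\beta_\tau\sigma_\tau\Big\}.$$

At each point at most one of $\omega_i^\pm$ is nonzero, so

$$\omega_i\le\frac Q{4h}+2\beta_\tau\pi_i\min\Big\{\frac h{N_\tau},\sigma_\tau\Big\}.$$

*Step 2: Outdated counts.* Put $r=i-\tau$ and fix $x$ with $\pi_i(x)=1$. The rule is constant within a stage, so $N_i(x)=N_\tau(x)+r$. There are two cases.

- If $r\le N_\tau(x)$, then $h/N_\tau(x)\le2h/N_i(x)$.
- Otherwise $r>\ell$ and $h/r\le2h/N_i(x)$. In this case we use $\sigma_\tau\le h/r+r\sigma_\tau^2/(4h)$.

In both cases,

$$\omega_i\le\frac Q{4h}+4h\beta_n\frac{\pi_i}{N_i}+\mathbf 1\{r>\ell\}\frac{\beta_\tau r}{2h}\,\pi_i\sigma_\tau^2.\tag{3}$$

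*Step 3: Summation.* Integrate (3) against $P$, sum over $i>\ell$ and take expectations. By Lemma 4.2, the first term contributes at most $3n\bar\beta/(4h)$. For each $x$, the sum $\sum_{i>\ell}\pi_i(x)/N_i(x)$ is a harmonic sum bounded by $\ln T$. So the second term contributes at most $4h\bar\beta\ln T$.

The third term is a function determined before pair $i$. Its integral can thus be replaced, in expectation, by its value at $z_i$. It vanishes in stages of length at most $\ell$. In a stage of length $n'>\ell$, the update test failed after the penultimate pair, so $\sum_i\pi_i(z_i)\sigma_\tau^2(z_i)\le2$ over the stage. That stage contributes at most $\beta_nn'/h$, and all stages together contribute at most $n\bar\beta/h$ in expectation.

The three contributions total $(\frac38+4+\frac12)\bar\beta\sqrt{T\ln T}$. □

**Proof of Lemma 4.4.** There are at most $e^\Lambda$ subsets of $[T]$ of size at most $k$. Also, $\Lambda\ge\max\{k,\ln(eT)\}$.

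*Step 1: One cache.* Fix such a subset $I$ and a time $\tau$. Condition on $\mathcal M=\{x_t:t\in I\}$, together with the values of these queries. At most $k$ of $v_1,\dots,v_\tau$ are then fixed, and the others remain i.i.d. with law $P$. By Hoeffding's inequality, except with probability $2e^{-3\Lambda}$,

$$|P_\tau g_{\mathcal M}-Pg_{\mathcal M}|\le\sqrt{3\Lambda/(2\tau)}+\min\{1,k/\tau\}\le3\sqrt{\Lambda/\tau}.$$

A union bound over $I$ and $\tau$ costs $2ne^{-2\Lambda}\le1/(2T)$.

*Step 2: A history of caches.* Fix $\tau$, an integer $1\le J\le\tau/\ell$, and subsets $I_1,\dots,I_J$ as above. Replay the algorithm with its $j$th oracle answer replaced by $\{x_t:t\in I_j\}$. Let $\omega$ be the error function after the $J$th update, or $0$ if that update does not occur.

The even rounds influence the algorithm only through oracle answers. Hence $\omega$ is determined by all odd-round pairs $(x_t,\xi_t)$ and the queries indexed by $\bigcup_jI_j$. Condition on these variables. At most $Jk$ of the $v_s$ are fixed, and the others remain i.i.d. with law $P$.

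For $v\sim P$ we have $\mathbb E\,e^{\omega(v)}\le1+(e-1)P\omega\le e^{2P\omega}$. By Markov's inequality, except with probability $e^{-(J+3)\Lambda}$,

$$\tau P_\tau\omega\le Jk+2\tau P\omega+(J+3)\Lambda\le2\tau P\omega+5\tau\Lambda/\ell.$$

A union bound over $\tau$, $J$ and the at most $e^{J\Lambda}$ histories costs $n^2e^{-3\Lambda}\le1/(2T)$. Updates are at least $\ell$ pairs apart, so the actual run up to each update coincides with one of these replays. □

**Proof of Theorem 4.1.** If $\ell\ge n$, the total cost is at most $T\le2\ell\le U$ and there are no updates. Assume $\ell<n$.

*Step 1: One pair.* Let $f_i=\pi_ic+(1-\pi_i)\psi_{\mathcal M^i}$. Given the first $i-1$ pairs, each round of pair $i$ has expected serving cost $Pf_i$. For every cache $\mathcal M$, we have pointwise

$$g_{\mathcal M^i}\le f_i\le\min\{\underline c^i,\psi_{\mathcal M^i}\}+\omega_i^-,\qquad \min\{\underline c^i,\psi_{\mathcal M}\}\le g_{\mathcal M}+\omega_i^+.\tag{4}$$

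In particular, $Pf_i\le\mathcal L(\mathcal M^i)+P\omega_i$. Let $i>\ell$ and $\tau=\tau(i)$, and let $\mathcal M^*$ attain $\mathrm{OPT}_{2\tau}$. By (4) and the oracle guarantee,

$$P_\tau g_{\mathcal M^i}\le\alpha P_\tau\min\{\underline c^i,\psi_{\mathcal M^*}\}+P_\tau\omega_i^-\le\alpha P_\tau g_{\mathcal M^*}+\alpha P_\tau\omega_i.\tag{5}$$

On the event of Lemma 4.4, it follows that

$$Pf_i\le\alpha\Big(\mathrm{OPT}_{2\tau}+3P\omega_i+5\Lambda/\ell+6\sqrt{\Lambda/\tau}\Big).$$

*Step 2: Summation.* We count each pair twice and omit the factor $\alpha$.

- By Lemma 4.3, the terms in $\omega_i$ contribute at most $30\bar\beta\sqrt{T\ln T}+6$.
- In both modes $\tau(i)\ge i/2$ for $i>\ell$. So the last two terms contribute at most $(5+24)\sqrt{T\Lambda}$.
- The first stage costs at most $2\ell\le4\sqrt{T\Lambda}$.
- There are at most $n/\ell$ updates, so $W\le kn/\ell\le\sqrt{T\Lambda}$.
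- Failure of the event of Lemma 4.4 costs at most $1$.

Let $\tau_t$ be the value of $\tau$ in round $t$. Since $T\Lambda\ge1$,

$$\mathrm{Reg}^+(T)\le\alpha\Big(30\bar\beta\sqrt{T\ln T}+41\sqrt{T\Lambda}+\mathbb E\,\Gamma\Big),\qquad \Gamma=\sum_{t>2\ell}(\mathrm{OPT}_{2\tau_t}-\mathrm{OPT}_{t-1}).$$

*Step 3: Newly arrived candidates.* In eager mode, a stage from $\tau$ to $\tau'$ contributes at most $2\ell(\mathrm{OPT}_{2\tau}-\mathrm{OPT}_{2\tau'})$ to $\Gamma$. These terms telescope, so $\Gamma\le2\ell\le4\sqrt{T\Lambda}$.

In lazy mode $2\tau_t\ge\lfloor t/2\rfloor$, and each value of $\lfloor t/2\rfloor$ occurs at most twice. Hence

$$\mathbb E\,\Gamma\le\sum_{t=1}^T\mathbb E[\mathrm{OPT}_{\lfloor t/2\rfloor}-\mathrm{OPT}_T]-A_T\le A_T.$$

This proves the bounds on $\mathrm{Reg}^+$, and (2) gives those on $\mathrm{Reg}$.

*Step 4: Switches in lazy mode.* The test $i\ge2\tau$ causes at most $\log_2T$ updates. For $A\succeq0$ we have $\det(I+A)\ge1+\operatorname{tr}A$. So $\det(I+K_i/\lambda)$ at least doubles over each stage ended by the variance test. This happens at most $2\gamma_T(\lambda)/\ln2\le3\gamma_T(\lambda)$ times. □

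*Remark 1 (History-dependent noise).* Suppose $x_t$ is independent of the past, but $\xi_t$ is only centered and $R$-sub-Gaussian given the past and $x_t$. We use randomized rounding as in [15]. Put $a=2R\sqrt{\ln T}$ and $R'=1+a$. Clip $C_t$ to $[-R',R']$ and round it without bias to $\pm R'$.

Clipping moves the conditional mean by at most $\int_a^\infty2e^{-u^2/2R^2}du\le2R^2/(aT^2)$. The conditional law of the rounded cost is thus within $T^{-2}$ in total variation of the law on $\{\pm R'\}$ with mean $c(x_t)$. The run can therefore be coupled, except with probability $1/T$, to a run with independent $R'$-sub-Gaussian noise.

The total cost is at most $2T$, so Theorem 4.1 holds with $R'$ in place of $R$, the stated upper bound in place of $\bar\beta$, and an additive $2$. If $C_t\in[0,1]$, rounding to $\{0,1\}$ gives $R'=1/2$ and loses no logarithm.

*Remark 2 (Polynomial time for every $\psi$).* The saving from a cache is monotone and submodular, so forward greedy attains a fraction $1-1/e$ of the best saving [16]. In (5), we may then replace the multiple $\alpha$ of $\mathcal M^*$ by the mixture of $\mathcal M^*$ and $\emptyset$ with weights $1-1/e$ and $1/e$. The rest of the proof is unchanged. The expected total cost in eager mode is at most

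$$U+\sum_{t=1}^T\mathbb E\big[(1-1/e)\,\mathrm{OPT}_{t-1}+\mathcal L(\emptyset)/e\big].$$

### A.2 Proof of the Lower Bound

We first use a maximal-volume argument to find many queries whose costs can be varied independently.

**Lemma A.1 (Interpolation points).** *If $m=\lfloor D_T/\ln(1+T)\rfloor\ge4$, there are $m$ points whose Gram matrix $G$ is invertible and satisfies $\operatorname{tr}G^{-1}\le72T/m$.*

**Proof.** Let $E\subseteq\mathcal H$ be a subspace of dimension at most $m$, and put $w=\sup_x\operatorname{dist}(\kappa_x,E)$. Projecting onto $E$ and $E^\perp$ splits any Gram matrix of $T$ points into two positive semidefinite parts. The first has rank at most $m$ and norm at most $T$. The second has trace at most $Tw^2$. By concavity of $\ln\det$, for every $\lambda\ge1$,

$$D_T\le\lambda+\frac m2\ln(1+T)+\frac{Tw^2}{2\lambda}.$$

Taking $\lambda=1+w\sqrt T$ gives $D_T/2\le1+\frac32w\sqrt T$. Since $D_T\ge m\ge4$, we get $w^2\ge m^2/(36T)$.

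In particular, the supremum of $\det G$ over $m$ points is positive. Choose $u_1,\dots,u_m$ attaining at least half of it, and let $E_j=\operatorname{span}\{\kappa_{u_l}:l\ne j\}$. Replacing $u_j$ by any $x$ at most doubles the determinant. Therefore

$$\frac{m^2}{36T}\le\sup_x\operatorname{dist}^2(\kappa_x,E_j)\le2\operatorname{dist}^2(\kappa_{u_j},E_j)=\frac2{(G^{-1})_{jj}}.$$

Summing the resulting bounds on $(G^{-1})_{jj}$ proves the lemma. □

**Proof of Theorem 4.5.** The first inequality is (2). For the second, let $Y_t=\mathcal L(\mathcal M_t)-\mathrm{OPT}_{t-1}\ge0$. Then $\mathrm{Reg}(T)-A_T\ge\sum_{t>T/2}\mathbb EY_t$. It suffices to prove the two terms of the bound separately.

*Step 1: The arrival term.* This is a standard Assouad argument. Let $c\equiv1/2$, $\psi(x,u)=\mathbf 1\{x\ne u\}$ and $\varepsilon=\frac14\sqrt{k/T}$. Take $k$ pairs of points. Give pair $j$ the masses $(1\pm\theta_j\varepsilon)/(2k)$, where the $\theta_j$ are independent uniform signs. Then $\mathcal L(\mathcal M)=(1-P(\mathcal M))/2$.

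Padding $\mathcal M_t$ to $k$ points gives $P(\mathcal M_t)\le\frac12+\frac\varepsilon{2k}\sum_j\theta_ja_j$, where $a_j\in\{-1,0,1\}$ is determined by the learner. Flipping $\theta_j$ changes the law of the data by a KL divergence of at most $3T\varepsilon^2/k=3/16$. Pinsker's inequality gives $\mathbb E[\theta_ja_j]\le1/2$, so $\mathbb EP(\mathcal M_t)\le\frac12+\frac\varepsilon4$.

For $t>T/2$, the heavier points already observed have expected total mass at least $\frac{1+\varepsilon}2-e^{-T/(4k)}$. Since $T\ge32k$, we have $e^{-T/(4k)}\le\varepsilon/8$. Thus $\mathbb EY_t\ge\varepsilon/16$, and some $\theta$ gives regret $\Omega(\sqrt{kT})$.

*Step 2: Construction for the cost term.* By [12, Lemma 1], for each even $r$ there are symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $r$ and

$$\int y_+\,d\nu_1(y)-\int y_+\,d\nu_0(y)=\delta=\Theta(1/r).$$

Take $r=2\lceil\log_2T\rceil$, $m=\lfloor D_T/\ln(1+T)\rfloor$ and $q=\lfloor m/(2k)\rfloor-1$. If $q<(64/\delta)^2$, then $D_T=O(k\ln^3T)$ and Step 1 suffices. Assume otherwise. Then $m/2\le2kq\le m\le\sqrt{2T}$.

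Among the points of Lemma A.1, choose $2k$ *hubs* and assign $q$ distinct *satellites* to each. Hubs have mass $1/(4k)$, and satellites have mass $1/(4kq)$. Let $\psi$ equal $0$ on the diagonal, $1/2$ between a hub and its own satellites, and $1$ elsewhere. This is a metric.

Fix a split of the hubs into two sets $H^0,H^1$ of size $k$, and draw $\theta\in\{0,1\}$ uniformly. Put $\rho=\min\{R/2,1/200\}$ and $\Delta=\rho\sqrt{2kq/T}$. Independently for each satellite $x$, draw $g(x)/\Delta$ from $\nu_1$ if its hub is in $H^\theta$, and from $\nu_0$ otherwise. Set $g=0$ at the rest of the $m$ points, extend $g$ by minimum-norm interpolation, and let $c=\frac12+g$.

Given $\theta$, the values of $g$ at these points are independent and centered. Hence $\mathbb E\|g\|^2\le\Delta^2\operatorname{tr}G^{-1}\le72\rho^2$, and the event $\mathcal G=\{\|g\|\le1/4\}$ has probability at least $15/16$. On $\mathcal G$ the instance is admissible: $c\in[\frac14,\frac34]$, and $\|c\|\le B$ because $B\ge\|1\|\ge1$.

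*Step 3: The data do not reveal $\theta$.* The arrivals are independent of $(\theta,g)$. By a Chernoff bound, every satellite arrives at most $T/(2kq)$ times, except with probability $me^{-T/(6m)}$. Condition on such arrivals.

For each satellite $x$, the observed costs have a sufficient statistic with law $N(a\,g(x)/\Delta,1)$, where $0\le a\le\rho/R\le1/2$. Let $p_0,p_1$ be its densities under $\nu_0,\nu_1$, and let $\varphi$ be the standard normal density. Cauchy–Schwarz and the Hermite expansion give

$$4\,\mathrm{TV}(p_0,p_1)^2\le\int\frac{(p_1-p_0)^2}\varphi=\sum_{j>r}\frac{a^{2j}}{j!}\Big(\int y^j\,d(\nu_1-\nu_0)\Big)^2\le4\cdot4^{-r}.$$

The laws of all the data under $\theta=0$ and $\theta=1$ are thus within $m2^{-r}+me^{-T/(6m)}$ in total variation. This is at most $1/16$ for $T\ge T_0$.

*Step 4: A wrong guess is costly.* On $\mathcal G$, caching hub $j$ alone reduces the loss by $(\frac12+S_j)/(4k)$, where $S_j$ is the average of $g_+$ over its satellites. Caching a satellite alone reduces the loss by at most $3/(16kq)\le1/(8k)$. Savings are subadditive, and those of distinct hubs add exactly. So if we complete the hubs of $\mathcal M_t$ to a set $H_t$ of $k$ hubs by a fixed rule, then $\mathcal L(H_t)\le\mathcal L(\mathcal M_t)$.

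Let $\zeta_j=S_j-\mathbb E[S_j\mid\theta]$ and fix $t>T/2$. Consider three events.

- $|H_t\setminus H^\theta|\ge k/2$. Every $H_t$ satisfies this for at least one value of $\theta$. By Step 3, its probability is at least $15/32$.
- $\sum_j|\zeta_j|\le k\Delta\delta/4$. This has probability at least $7/8$, because $\mathbb E|\zeta_j|\le\Delta/\sqrt q\le\Delta\delta/64$.
- All hubs arrive by round $T/2$. This has probability at least $1-2ke^{-T/(8k)}\ge31/32$ for $T\ge T_0$.

These events and $\mathcal G$ hold together with probability at least $1/4$. When they do,

$$Y_t\ge\mathcal L(H_t)-\mathcal L(H^\theta)\ge\frac1{4k}\Big(\frac{k\Delta\delta}2-\frac{k\Delta\delta}4\Big)=\frac{\Delta\delta}{16}.$$

Since $Y_t\ge0$, we obtain $\mathbb E[\mathbf 1_{\mathcal G}\sum_{t>T/2}Y_t]\ge T\Delta\delta/128$. Some admissible $c$ therefore has regret at least

$$T\Delta\delta/128=\Omega\big(\rho\sqrt{mT}/\ln T\big)=\Omega\big(\rho\sqrt{TD_T}/\ln^{3/2}T\big).\qquad\square$$
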